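\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spt}{spt}
\numberwithin{equation}{section}

\begin{document}

\title{Entropic Optimal Transport:\\ Large Deviations from a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the large deviations principle of Bernton, Ghosal and Nutz for entropic optimal transport, in its full generality. Exchanging the origins of two pairs of points shows that the local decay rate of the optimizers, minus the cost, satisfies the inequality of a Kantorovich potential. The rate function is the smallest nonnegative function with this property, which gives the upper bound. Uniqueness of potentials then gives the lower bound with no further estimate. We also show that this uniqueness is necessary for the lower bound.
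\end{abstract}

\section{Introduction}\label{se:intro}

An entropic penalty spreads an optimal transport over the whole product of the marginal supports. When the penalty is turned off, the mass returns to the support of an optimal transport, and a theorem of Bernton, Ghosal and Nutz~\cite{BGN} identifies the exponential rate at which it leaves the other regions. The purpose of this paper is to derive that theorem from one elementary inequality.

Let $(\X,\mu)$ and $(\Y,\nu)$ be Polish probability spaces, $\Pi(\mu,\nu)$ the set of their couplings, and $c:\X\times\Y\to\R_{+}$ a continuous function. For $\eps>0$, let $\pi_{\eps}$ solve
\begin{equation}\label{eq:EOT}
  \inf_{\pi\in\Pi(\mu,\nu)} \int c\,d\pi+\eps H(\pi|\mu\otimes\nu),
\end{equation}
where $H$ is relative entropy. As in~\cite{BGN}, a solution means a cyclically invariant coupling (Section~\ref{se:invariance}). This covers the minimizer when the value~\eqref{eq:EOT} is finite, and it remains meaningful when the value is infinite. Suppose that $\pi_{\eps}\to\pi_{*}$ weakly as $\eps\to0$, and write
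$$
  \Gamma=\spt\pi_{*},\qquad \X_{0}=\proj_{\X}\Gamma,\qquad \Y_{0}=\proj_{\Y}\Gamma.
$$
The rate function of~\cite{BGN} is the largest saving that can be made by rematching $(x_{1},y_{1}):=(x,y)$ together with finitely many pairs from~$\Gamma$,
\begin{equation}\label{eq:I}
  I(x,y)=\sup_{k\geq2}\ \sup_{(x_{i},y_{i})_{i=2}^{k}\subset\Gamma}\ \sup_{\sigma}\ \bigg[\sum_{i=1}^{k}c(x_{i},y_{i})-\sum_{i=1}^{k}c(x_{i},y_{\sigma(i)})\bigg],
\end{equation}
where $\sigma$ runs over the permutations of $\{1,\dots,k\}$. The following is \cite[Theorem~1.1]{BGN}.

\begin{theorem}\label{th:main}
\begin{itemize}
\item[(a)] If $C\subset\X\times\Y$ is compact, then
$$
  \limsup_{\eps\to0}\eps\log\pi_{\eps}(C)\leq-\inf_{C}I.
$$
\item[(b)] Suppose that Kantorovich potentials are unique (Assumption~\ref{as:unique}) or that $\pi_{*}$ is given by a regular map (Assumption~\ref{as:regular}). If $U$ is relatively open in $\X_{0}\times\Y_{0}$, then
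\begin{equation}\label{eq:lower}
  \liminf_{\eps\to0}\eps\log\pi_{\eps}(U)\geq-\inf_{U}I.
\end{equation}
\end{itemize}
\end{theorem}

The idea is to study the actual decay rate $J(x,y)$ of the mass near $(x,y)$ before comparing it with~$I$. Cyclical invariance relates the masses near the four points $(x,y)$, $(x',y')$, $(x',y)$ and $(x,y')$. If $(x',y')\in\Gamma$, the second mass stays away from zero, and the fourth is always at most one. What remains is
\begin{equation}\label{eq:idea}
  J(x,y)\geq J(x',y)+c(x,y)+c(x',y')-c(x',y)-c(x,y').
\end{equation}
Each side contains a single unknown rate. The inequality therefore holds whether $J$ is defined by a lower or an upper limit in~$\eps$, and so it serves for both bounds. Part~(a) follows because $I$ is the smallest nonnegative solution of~\eqref{eq:idea}. Part~(b) follows because \eqref{eq:idea} is the inequality of a Kantorovich potential for $J(\cdot,y)-c(\cdot,y)$, so that only one solution on $\X_{0}\times\Y_{0}$ vanishes on~$\Gamma$.

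Section~\ref{se:invariance} proves~\eqref{eq:idea}. Section~\ref{se:rate} deduces the two parts of the theorem, as Corollaries~\ref{co:upper} and~\ref{co:lower}. These two sections form the complete proof; beyond the theorems of Fubini and portmanteau and the tightness of measures on Polish spaces, they invoke no outside result. Two supplements follow. Section~\ref{se:necessity} shows that \eqref{eq:lower} is equivalent to uniqueness of potentials, and Appendix~\ref{se:minimizers} verifies directly that minimizers of~\eqref{eq:EOT} have the invariance we use.

\subsection{Related Literature}\label{se:literature}

The closest work is~\cite{BGN}, which contains the only earlier proof of the full theorem that we know. There, the upper bound rests on estimates for the $k$-fold products of~$\pi_{\eps}$ for every~$k$, the cyclical monotonicity of~$\Gamma$, and a reduction from permutations to cycles \cite[Lemma~3.1, Proposition~3.2, Lemmas~4.1 and~4.2]{BGN}. The lower bound is a second argument. It bounds the product of the masses at two points from below and then divides by the upper bound at one of them. This requires control of the sum $I(x,y)+I(x',y')$, which is obtained by a computation with Rockafellar's formula under the first assumption and by rearranging two opposite chains of points under the second \cite[Proposition~4.5, Lemma~4.10]{BGN}. The present proof makes one estimate, with $k=2$. It needs no reverse estimate, no reduction to cycles and no formula for the sum, and cyclical monotonicity comes out as a by-product.

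Several ingredients are borrowed. From~\cite{BGN} we take cyclical invariance, its integration over products of balls, the use of the mass of balls centered on~$\Gamma$, the connection between $I$ and potentials, and the subdivision of a curve under Assumption~\ref{as:regular}. Local rates are a standard device in large deviations \cite[Section~4.1.2]{DZ}. Lemma~\ref{le:minimal} is a version of Rockafellar's construction~\cite{Rockafellar} and of its known minimality; see \cite[Chapter~5]{Villani} and~\cite{BartzReich}. Comparing potentials along chains and rectifiable curves is also the method of Ford's uniqueness results~\cite{Ford}. Our contribution is the observation that both local rates satisfy~\eqref{eq:idea}, and the proof that results from it.

A different route to large deviations is due to Nutz and Wiesel~\cite{NutzWiesel}. It goes through a compactness theorem for Schr\"odinger potentials and assumes $c\in L^{1}(\mu\otimes\nu)$; as they point out, neither their theorem nor Theorem~\ref{th:main} implies the other in general. Kato~\cite{Kato} uses these static results to treat Schr\"odinger bridges on path space, and Nilsson and Nyquist~\cite{NilssonNyquist} adapt the arguments of~\cite{BGN} to costs that vary with~$\eps$. Two examples of Gw\'o\'zd\'z mark the limits of the theorem: compact sets cannot be replaced by closed sets in~(a), see~\cite{GwozdzClosed}, and $\pi_{\eps}$ need not converge, see~\cite{GwozdzLimit}. In view of the latter, we note that $\eps$ may be restricted throughout to any sequence $\eps_{n}\to0$ along which there is a weak limit.

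\section{Cyclical Invariance and Local Rates}\label{se:invariance}

Put $P=\mu\otimes\nu$ and denote the saving from one exchange by
$$
  \Delta(x,y;x',y'):=c(x,y)+c(x',y')-c(x',y)-c(x,y').
$$
Apart from $\pi_{\eps}\to\pi_{*}$, all we assume is that $\pi_{\eps}\in\Pi(\mu,\nu)$ has a density $Z_{\eps}=d\pi_{\eps}/dP$ with
\begin{equation}\label{eq:invariance}
  Z_{\eps}(x,y)Z_{\eps}(x',y')=e^{-\Delta(x,y;x',y')/\eps}\,Z_{\eps}(x',y)Z_{\eps}(x,y')\qquad P\otimes P\mbox{-a.e.}
\end{equation}
This is the case $k=2$ of the definition of cyclical invariance \cite[Definition~2.1]{BGN}, which is the standing hypothesis of that paper.

The limit $\pi_{*}$ is a coupling, and by tightness it is concentrated on a $\sigma$-compact subset of~$\Gamma$. Hence $\X_{0}$ and $\Y_{0}$ contain Borel sets of full marginal measure. After completing~$\pi_{\eps}$, the set $\X_{0}\times\Y_{0}$ has measure one and its relatively open subsets are measurable.

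We give $\X\times\Y$ the maximum metric, so that open balls are products, $B_{r}(x,y)=B_{r}(x)\times B_{r}(y)$. The \emph{local rates} $J_{\pm}:\X\times\Y\to[0,\infty]$ are
\begin{align*}
  J_{-}(z)&:=\sup_{r>0}\,\liminf_{\eps\to0}\,-\eps\log\pi_{\eps}(B_{r}(z)),\\
  J_{+}(z)&:=\sup_{r>0}\,\limsup_{\eps\to0}\,-\eps\log\pi_{\eps}(B_{r}(z)).
\end{align*}
Both suprema are increasing limits as $r\downarrow0$.

\begin{definition}\label{de:admissible}
A function $F:\X\times\Y\to[0,\infty]$ is \emph{admissible} if
\begin{equation}\label{eq:admissible}
  F(x,y)\geq F(x',y)+\Delta(x,y;x',y')
\end{equation}
for all $(x,y)\in\X\times\Y$ and $(x',y')\in\Gamma$.
\end{definition}

\begin{lemma}\label{le:exchange}
The functions $J_{-}$ and $J_{+}$ vanish on~$\Gamma$ and are admissible.
\end{lemma}

\begin{proof}
Fix $(x,y),(x',y')\in\X\times\Y$ and a real number $\delta<\Delta(x,y;x',y')$. For small~$r$, continuity gives $\Delta\geq\delta$ on $B_{r}(x,y)\times B_{r}(x',y')$. We integrate~\eqref{eq:invariance} over this set and use Fubini's theorem:
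\begin{align}
  \pi_{\eps}(B_{r}(x,y))\,\pi_{\eps}(B_{r}(x',y'))
  &\leq e^{-\delta/\eps}\,\pi_{\eps}(B_{r}(x',y))\,\pi_{\eps}(B_{r}(x,y'))\nonumber\\
  &\leq e^{-\delta/\eps}\,\pi_{\eps}(B_{r}(x',y)).\label{eq:balls}
\end{align}
Now let $(x',y')\in\Gamma$. For every $r>0$, weak convergence gives
$$
  \liminf_{\eps\to0}\pi_{\eps}(B_{r}(x',y'))\geq\pi_{*}(B_{r}(x',y'))>0,
$$
so that $\eps\log\pi_{\eps}(B_{r}(x',y'))\to0$. In particular, $J_{\pm}(x',y')=0$. Moreover, \eqref{eq:balls} becomes
$$
  -\eps\log\pi_{\eps}(B_{r}(x,y))\geq-\eps\log\pi_{\eps}(B_{r}(x',y))+\delta+o(1)\quad\mbox{as }\eps\to0.
$$
Take the lower limit on both sides, or the upper limit on both sides. Letting $r\downarrow0$ and then $\delta\uparrow\Delta(x,y;x',y')$ yields~\eqref{eq:admissible} for $J_{-}$ and $J_{+}$, respectively.
\end{proof}

\section{Rate Function}\label{se:rate}

For fixed~$y$, inequality~\eqref{eq:admissible} says that $u:=F(\cdot,y)-c(\cdot,y)$ satisfies
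\begin{equation}\label{eq:anti}
  u(x')+c(x',y')\leq u(x)+c(x,y')\quad\mbox{for all }x\in\X,\ (x',y')\in\Gamma.
\end{equation}
Following~\cite{BartzReich}, we call $u:\X\to(-\infty,\infty]$ an \emph{antiderivative} if it satisfies~\eqref{eq:anti} and is finite at some point. By~\eqref{eq:anti}, it is then finite on all of~$\X_{0}$.

\subsection{Large Deviations Upper Bound}

The next lemma is the only place where the formula~\eqref{eq:I} enters the proof.

\begin{lemma}\label{le:minimal}
The function $I$ is the smallest admissible function.
\end{lemma}

\begin{proof}
The identity permutation shows $I\geq0$. Let $(x',y')\in\Gamma$ and take a competitor for $I(x',y)$, that is, a list $(x',y),(x_{2},y_{2}),\dots,(x_{k},y_{k})$ and a rematching of its origins and destinations. The list
$$
  (x,y),\ (x',y'),\ (x_{2},y_{2}),\dots,(x_{k},y_{k})
$$
has one extra origin~$x$ and one extra destination~$y'$. Match these two, and rematch the others as before. This is a competitor for $I(x,y)$ whose value is the old value plus $\Delta(x,y;x',y')$. Thus $I$ is admissible.

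Next, let $F$ be admissible and $F(x,y)<\infty$, so that $u=F(\cdot,y)-c(\cdot,y)$ is an antiderivative. Take a competitor for $I(x,y)$ and set $\tau=\sigma^{-1}$. All $u(x_{i})$ are finite, and
\begin{align*}
  c(x_{1},y_{1})-c(x_{\tau(1)},y_{1})&\leq u(x_{\tau(1)})-u(x_{1})+F(x,y),\\
  c(x_{i},y_{i})-c(x_{\tau(i)},y_{i})&\leq u(x_{\tau(i)})-u(x_{i}),\qquad 2\leq i\leq k.
\end{align*}
Indeed, the first line restates $F(x_{\tau(1)},y)\geq0$ and the second is~\eqref{eq:anti}. When we add these $k$ inequalities, the terms in~$u$ cancel and the left-hand sides sum to the value of the competitor. Hence $I(x,y)\leq F(x,y)$.
\end{proof}

\begin{corollary}\label{co:upper}
We have $I\leq J_{-}$. Consequently, $I=0$ on~$\Gamma$ and Theorem~\ref{th:main}\,(a) holds.
\end{corollary}

\begin{proof}
The claims about $I$ follow from Lemmas~\ref{le:exchange} and~\ref{le:minimal}. Let $C$ be compact and $a<\inf_{C}I$. Every $z\in C$ has $J_{-}(z)>a$, so it is the center of a ball~$B$ with $\pi_{\eps}(B)\leq e^{-a/\eps}$ for small~$\eps$. Some finite number~$N$ of these balls cover~$C$. Thus $\pi_{\eps}(C)\leq Ne^{-a/\eps}$ for small~$\eps$, and $\limsup\eps\log\pi_{\eps}(C)\leq-a$.
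\end{proof}

\subsection{Large Deviations Lower Bound}

For $u:\X\to(-\infty,\infty]$, set $u^{c}(y)=\inf_{x}[u(x)+c(x,y)]$. In this notation, \eqref{eq:anti} reads $u^{c}(y')=u(x')+c(x',y')$ on~$\Gamma$; that is, $\Gamma$ lies in the $c$-subdifferential of~$u$. A \emph{Kantorovich potential} is an antiderivative~$\psi$ which is $c$-convex, meaning that $\psi=\sup_{y}[\zeta(y)-c(\cdot,y)]$ for some $\zeta:\Y\to[-\infty,\infty]$. The two alternative hypotheses are Assumptions~4.4 and~4.9 of~\cite{BGN}.

\begin{assumption}\label{as:unique}
Any two Kantorovich potentials differ by a constant on~$\X_{0}$.
\end{assumption}

\begin{assumption}\label{as:regular}
The set $\Gamma$ is the graph of a map $T:\X_{0}\to\Y$, any two points of~$\X_{0}$ are joined in~$\X_{0}$ by a continuous curve of finite length, and
$$
  \Delta(x,T(x);x',T(x'))=o(d(x,x'))\quad\mbox{as }d(x,x')\to0,
$$
uniformly for $x,x'$ in each compact subset of~$\X_{0}$.
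\end{assumption}

\begin{lemma}\label{le:unique}
Under Assumption~\ref{as:unique} or Assumption~\ref{as:regular}, any two antiderivatives differ by a constant on~$\X_{0}$.
\end{lemma}

\begin{proof}
For Assumption~\ref{as:unique}, it suffices to check the standard fact that an antiderivative~$u$ agrees on~$\X_{0}$ with a Kantorovich potential. The function $\psi:=\sup_{y}[u^{c}(y)-c(\cdot,y)]$ satisfies $\psi\leq u$, and
$$
  u(x')+c(x',y')=u^{c}(y')\leq\psi(x)+c(x,y')\quad\mbox{for all }x\in\X,\ (x',y')\in\Gamma.
$$
Taking $x=x'$ shows $\psi=u$ on~$\X_{0}$. The display then says that the $c$-convex function $\psi$ is an antiderivative.

Under Assumption~\ref{as:regular}, let $u,v$ be antiderivatives and $w=u-v$ on~$\X_{0}$. Adding~\eqref{eq:anti} for~$u$ at $(x',T(x'))\in\Gamma$ and for~$v$ at $(x,T(x))\in\Gamma$ gives
$$
  w(x')-w(x)\leq-\Delta(x,T(x);x',T(x')),\qquad x,x'\in\X_{0}.
$$
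Join $p,q\in\X_{0}$ by a curve in~$\X_{0}$ of length $L<\infty$, and let $\eta>0$. The curve is compact, so a sufficiently fine subdivision $p=p_{0},\dots,p_{n}=q$ satisfies $w(p_{i})-w(p_{i-1})\leq\eta\,d(p_{i-1},p_{i})$ for all~$i$. Hence $w(q)-w(p)\leq\eta L$. As $\eta$, $p$ and $q$ are arbitrary, $w$ is constant.
\end{proof}

\begin{corollary}\label{co:lower}
Under Assumption~\ref{as:unique} or Assumption~\ref{as:regular}, we have $J_{+}=I$ on $\X_{0}\times\Y_{0}$. Consequently, Theorem~\ref{th:main}\,(b) holds.
\end{corollary}

\begin{proof}
Let $y\in\Y_{0}$ and choose $\bar x$ with $(\bar x,y)\in\Gamma$. Both $J_{+}$ and $I$ are admissible and vanish at $(\bar x,y)$. Thus $J_{+}(\cdot,y)-c(\cdot,y)$ and $I(\cdot,y)-c(\cdot,y)$ are antiderivatives that agree at~$\bar x$. By Lemma~\ref{le:unique}, they agree on~$\X_{0}$.

Let $U$ be relatively open in $\X_{0}\times\Y_{0}$ and $z\in U$. For some $r>0$, the set~$U$ contains $B_{r}(z)\cap(\X_{0}\times\Y_{0})$, so that $\pi_{\eps}(U)\geq\pi_{\eps}(B_{r}(z))$. It follows that $\liminf\eps\log\pi_{\eps}(U)\geq-J_{+}(z)=-I(z)$.
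\end{proof}

This completes the proof of Theorem~\ref{th:main}.

\begin{remark}\label{rk:byproducts}
Two further results of~\cite{BGN} can be read off. First, $I=0$ on~$\Gamma$ means that $\Gamma$ is $c$-cyclically monotone. Second, let either assumption hold and let $\psi$ be a Kantorovich potential. For $(\bar x,y)\in\Gamma$, the function $I(\cdot,y)-c(\cdot,y)-\psi$ is constant on~$\X_{0}$ and equals $-\psi^{c}(y)$ at~$\bar x$. Hence $I(x,y)=c(x,y)+\psi(x)-\psi^{c}(y)$ on $\X_{0}\times\Y_{0}$.
\end{remark}

\section{Necessity of the Uniqueness of Potentials}\label{se:necessity}

Lemma~\ref{le:unique} shows that Assumption~\ref{as:regular} is a special case of Assumption~\ref{as:unique}. Without the latter, the lower bound fails in the two-point problem of \cite[Example~4.8]{BGN}. In fact it always fails, as we see by running the lower bound argument of~\cite{BGN} backwards.

\begin{proposition}\label{pr:necessity}
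The bound~\eqref{eq:lower} holds for all relatively open subsets $U$ of $\X_{0}\times\Y_{0}$ if and only if Assumption~\ref{as:unique} holds.
\end{proposition}

\begin{proof}
Sufficiency is Corollary~\ref{co:lower}. Conversely, applying~\eqref{eq:lower} to balls in $\X_{0}\times\Y_{0}$ gives $J_{+}\leq I$ on that set. Let $\psi$ be a Kantorovich potential and
$$
  G(x,y):=c(x,y)+\psi(x)-\psi^{c}(y)\in[0,\infty].
$$
Since $\psi$ satisfies~\eqref{eq:anti}, $G$ is admissible, and $I\leq G$ by Lemma~\ref{le:minimal}.

Given $z=(x,y)\in\X_{0}\times\Y_{0}$, choose $z'=(x',y')$ with $(x',y),(x,y')\in\Gamma$. Then $z'\in\X_{0}\times\Y_{0}$, and $G(x',y)=G(x,y')=0$ implies $G(z)+G(z')=\Delta(z;z')$. The estimate~\eqref{eq:balls} holds for any two points, and its right-hand side is at most $e^{-\delta/\eps}$. Therefore
$$
  \Delta(z;z')\leq J_{+}(z)+J_{+}(z')\leq I(z)+I(z')\leq G(z)+G(z')=\Delta(z;z'),
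$$
which forces $I(z)=G(z)$. Fixing $y\in\Y_{0}$, we conclude that every Kantorovich potential equals $I(\cdot,y)-c(\cdot,y)$ on~$\X_{0}$, up to a constant.
\end{proof}

\appendix

\section{Cyclical Invariance of Minimizers}\label{se:minimizers}

For a minimizer of~\eqref{eq:EOT}, the identity~\eqref{eq:invariance} is classical. It is usually read off from the factorization of the optimal density \cite[Theorem~2.1]{Nutz}; see also~\cite{BBC} for an approach by a monotonicity principle. We include a direct argument, so that Theorem~\ref{th:main} for minimizers does not depend on that theory either.

\begin{proposition}\label{pr:minimizers}
If the value~\eqref{eq:EOT} is finite and $\pi_{\eps}$ attains it, then $\pi_{\eps}\ll P$ and~\eqref{eq:invariance} holds.
\end{proposition}

\begin{proof}
Let $R\sim P$ be the probability measure with $dR/dP$ proportional to $e^{-c/\eps}$. The objective in~\eqref{eq:EOT} is $\eps H(\cdot|R)$ plus a constant, so $\pi:=\pi_{\eps}$ minimizes $H(\cdot|R)$ over $\Pi(\mu,\nu)$ and $H(\pi|R)<\infty$. In particular, $\pi\ll P$. Put
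$$
  W=\frac{d(\pi\otimes\pi)}{d(R\otimes R)},\qquad S(x,y,x',y')=(x',y,x,y').
$$
Then \eqref{eq:invariance} states that $W=W\circ S$ almost everywhere.

Let $\overline W$ be the conditional expectation of~$W$ under $R\otimes R$, given the $\sigma$-field of $S$-invariant Borel sets. Let $Q$ have density $\overline W$ with respect to $R\otimes R$, and let $Q_{1},Q_{2}$ be the laws of $(x,y)$ and $(x',y')$ under~$Q$. Bounded measurable functions of the form $f(x)+f(x')$ or $g(y)+g(y')$ are $S$-invariant, so they have the same integral under $Q$ and $\pi\otimes\pi$. Thus $(Q_{1}+Q_{2})/2\in\Pi(\mu,\nu)$. Superadditivity and convexity of relative entropy, and then minimality, yield
\begin{align*}
  H(Q|R\otimes R)&\geq H(Q_{1}|R)+H(Q_{2}|R)\geq2H\big(\tfrac12(Q_{1}+Q_{2})\big|R\big)\\
  &\geq2H(\pi|R)=H(\pi\otimes\pi|R\otimes R).
\end{align*}
That is, $E[\overline W\log\overline W]\geq E[W\log W]$ under $R\otimes R$, where the right-hand side is finite. As $t\log t$ is strictly convex, the conditional Jensen inequality forces $W=\overline W$ almost everywhere. Finally, $\overline W=\overline W\circ S$, and $S$ preserves null sets because it preserves $P\otimes P$.
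\end{proof}

\end{document}
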